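# The Cost of Never Stopping Least-Squares Boosting in Wide Gaussian Vector Autoregressions with Few Drivers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the forecast risk of greedy least-squares boosting as it runs on to an exact fit of a vector autoregression with many more series than observations. The model is a Gaussian VAR($p$) with short memory and a well-conditioned error covariance. Its dimension is polynomial in the sample size $T$. Few series drive the system, their coefficients have bounded total size, and at least $T^{1+c}$ series are nearly unpredictable. Each boosting step selects one series, with all its lags, for all equations. The learning rate $\nu$ lies between a small negative power of $T$ and $1$. Up to a polynomially small error, the excess risk at every step $k\ge T^{3/4}$, including $k=\infty$, is
$$\sigma^2\frac{\nu}{2-\nu}\Big(1-e^{-\nu(2-\nu)pk/T}\Big),$$
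where $\sigma^2$ is the average error variance. At $\nu=0.1$, never stopping thus raises the forecast mean squared error by $1/19$ in the limit. With a polynomially small learning rate in this range, the exact fit is consistent at a polynomial rate. For $k$ from slightly below $T$ to order $(T\log T)/\nu$, we also find the share of selected zero coefficients that the boosted *p*-values of Huang (2022) reject. One choice of residual degrees of freedom makes this share converge to the nominal level.

## 1 Introduction

Large vector autoregressions (VARs) often have more regressors than observations. Least-squares boosting (LS-Boost), due to Friedman (2001), handles such models by repeatedly choosing the variable that best fits the current residuals and adding a fraction $\nu$ of its fit. Bühlmann (2006) proves consistency for one equation, and Lutz and Bühlmann (2006) do so for systems. Both results stop the algorithm early. Huang (2022) attaches a standard error and a *p*-value to each selected VAR coefficient at each step. Building on Freund et al. (2017), that paper also shows that the fit converges to a least-squares fit.

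Huang's distribution theory fixes the step $k$, and the convergence theorem fixes the sample size $T$. The case in which $k$, $T$ and the dimension $d$ grow together is discussed only informally. When $d>T$ there are infinitely many least-squares solutions, and each reproduces the noise exactly. How well does the one chosen by boosting forecast? And what do the *p*-values say about the population coefficients once the algorithm is fitting noise?

We answer these questions for Gaussian VARs in which $d$ is polynomially larger than $T$, few series have nonzero coefficients, and many series are nearly unpredictable. Section 3 gives the full conditions. Once the signal has been fitted, each unit of training error that the algorithm removes adds $\nu/(2-\nu)$ units of forecast error. This relation holds until the training error is zero.

The closest literature studies the risk of exact fits. For the minimum $\ell_2$-norm solution, see Bartlett et al. (2020) and, for time series, Nakakita and Imaizumi (2022). For the minimum $\ell_1$-norm solution with one response and isotropic Gaussian regressors, Wang et al. (2022) obtain the rate $\sigma^2/\log(d/T)$. Su et al. (2026) take that solution as the limit of boosting with infinitesimal steps and also obtain logarithmic rates. Donhauser et al. (2022) get polynomial rates from norms between $\ell_1$ and $\ell_2$. Tiomoko (2026) gives exact results for boosting with linear learners, shows that randomized learners add variance proportional to the learning rate, and treats greedy selection for a fixed number of rounds. Our analysis departs from these in three ways: (i) it concerns the discrete greedy algorithm itself, for any number of steps beyond $T^{3/4}$; (ii) it gives the exact constant at learning rates used in practice; (iii) the regressors are lags of the responses, so the design depends on the noise.

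The paper makes three contributions. First, Theorem 1 gives the training error, the forecast risk and the trace of the hat matrix in closed form. Second, Theorem 2 gives the false positive rate of the boosted *p*-values among selected coefficients whose population value is zero. Third, both theorems follow from an inequality that holds for all selection sequences up to a given length (Lemma 3). A sequence that spends a small share of its steps on repeated, correlated or predictable series leaves a larger residual than a sequence of independent white noise series. The greedy rule does at least as well as the latter sequence, so it can spend almost no steps in this way. This lets us avoid tracking which series it selects.

Section 2 describes the algorithm. Sections 3 and 4 state the results on risk and on *p*-values. Section 5 discusses them, and Section 6 concludes. The supplement contains the proofs.

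## 2 The LS-Boost algorithm in VAR

We observe $y_{1-p},\dots,y_T$ from the $d$-dimensional process
$$y_t=\phi_1y_{t-1}+\cdots+\phi_py_{t-p}+u_t=\mu_t+u_t .$$
Let $X_j$ be the $T\times p$ matrix of the lags of series $j$, and let $X=[X_1,\dots,X_d]$ have rows $x_t'$. In matrix form,
$$Y=\sum_{j=1}^dX_j\phi_{(j)}+U=X\phi+U,$$
where the $p\times d$ block $\phi_{(j)}$ holds the coefficients of series $j$ in all equations. We call series $j$ a *driver* if $\phi_{(j)}\ne0$.

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $H_j=X_j(X_j'X_j)^{-1}X_j'$. Starting from $\hat\phi^{(0)}=0$ and $R_0=Y$, iteration $k\ge1$ has two steps.

*Step 1.* Choose $j_k$ to maximize $\|H_jR_{k-1}\|_F$, breaking ties in any way.

*Step 2.* Add $\nu(X_{j_k}'X_{j_k})^{-1}X_{j_k}'R_{k-1}$ to block $j_k$ of $\hat\phi^{(k-1)}$ to obtain $\hat\phi^{(k)}$. Set $R_k=(I-\nu H_{j_k})R_{k-1}$.

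This is the algorithm LS-Boost1 of Huang (2022). For $p=1$ it coincides with that paper's LS-Boost2. We have $R_k=P_kY$, where
$$P_k=(I-\nu H_{j_k})\cdots(I-\nu H_{j_1}),$$
and $B_k=I-P_k$ is the boosting hat matrix.

Let $\Omega=\operatorname{Var}(u_t)$, $\sigma_j^2=\Omega_{jj}$, $\sigma^2=\operatorname{tr}\Omega/d$ and $\Gamma=\operatorname{Var}(x_t)$. Put $\|A\|_\Gamma^2=\operatorname{tr}(A'\Gamma A)$. The excess risk is
$$\mathcal R_k=\frac1d\|\hat\phi^{(k)}-\phi\|_\Gamma^2 .$$
On an independent copy of the process, the one-step forecast mean squared error per equation is $\sigma^2+\mathcal R_k$.

## 3 The risk of LS-Boost when $k$, $T$ and $d$ are large

The lag order $p$ and a constant $\kappa\ge1$ are fixed. Everything else may change with $T$.

**Assumption 1.** The VAR is stable and stationary. The errors are i.i.d. $N(0,\Omega)$, with the eigenvalues of $\Omega$ in $[1/\kappa,\kappa]$. Each series has variance at most $\kappa$. Each nonzero linear combination $\zeta_t$ of the entries of $x_t$ satisfies $\sum_{h\in\mathbb Z}|\operatorname{Corr}(\zeta_t,\zeta_{t+h})|\le\kappa$.

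**Assumption 2.** The number of drivers is $s\le T^{1-1/\kappa}$, and $\sum_j\|\phi_{(j)}\|_F\le\kappa\sqrt d$.

**Assumption 3.** We have $d\le T^\kappa$, and at least $T^{1+1/\kappa}$ series satisfy $\operatorname{Var}(\mu_{jt})\le T^{-1/\kappa}$.

The series in Assumption 3 need not be known and may form a vanishing share of the system. The others may load heavily on the drivers, so $\Gamma$ can have eigenvalues of order $d$.

**Remark 1.** Here is an example patterned on the simulation design of Huang (2022). A fixed number of drivers follow a fixed stable VAR. Their coefficients in the other equations are drawn independently and uniformly from a fixed interval centered at zero. Let $\Omega_{ij}=0.5^{|i-j|}$ and $T^{1+c}\le d\le T^{1/c}$.

The assumptions then hold for some $\kappa$ with probability tending to one. The memory condition holds because, beyond horizon $p$, the forecast of any $\zeta_t$ passes through the drivers and decays geometrically. Assumption 3 holds because order $dT^{-c/2}$ equations have all their coefficients below $T^{-c/(2ps)}$ in absolute value.

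**Theorem 1.** *Under Assumptions 1–3 there are $b,C>0$, depending only on $\kappa$ and $p$, such that the following holds for large $T$. Let $T^{-b}\le\nu\le1$. With probability at least $1-C/T$, the estimates converge to a solution $\hat\phi^{(\infty)}$ of $X\hat\phi^{(\infty)}=Y$. Moreover, uniformly over $T^{3/4}\le k\le\infty$, with $\tau=pk/T$,*
$$\frac{\|R_k\|_F^2}{Td}=\sigma^2e^{-\nu(2-\nu)\tau}+O(T^{-2b}),\tag{1}$$
$$\mathcal R_k=\sigma^2\frac{\nu}{2-\nu}\Big(1-e^{-\nu(2-\nu)\tau}\Big)+O(T^{-2b}),\tag{2}$$
$$\frac{\operatorname{tr}B_k}{T}=1-e^{-\nu\tau}+O(T^{-2b}).\tag{3}$$
*If also $\nu\tau\le b\log T$, the number of distinct series selected by step $k$ is $k-O(T^{1-2b})$.*

Setting $k=\infty$ in (2) gives the risk of the solution that boosting selects.

**Corollary 1.** *Under the conditions of Theorem 1 and on the same event,*
$$\mathcal R_\infty=\sigma^2\frac{\nu}{2-\nu}\big(1+O(T^{-b})\big).$$
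*Within this range of learning rates, the limit has vanishing excess risk if and only if $\nu\to0$.*

**Remark 2.** The first $T^{3/4}$ steps fit the signal. All later steps together multiply the forecast mean squared error by $2/(2-\nu)$ in the limit. This is a doubling at $\nu=1$ and an increase of $5.3\%$ at $\nu=0.1$. In the terms of Mallinar et al. (2022), overfitting is tempered at a fixed learning rate and benign at a vanishing one.

**Remark 3.** The constant has a simple source. A step with $\lambda=\|H_{j_k}R_{k-1}\|_F$ lowers the residual sum of squares by $\nu(2-\nu)\lambda^2$ and adds a fit of squared norm $\nu^2\lambda^2$. If the added fits were orthogonal out of sample, their squared norms would sum to $\nu/(2-\nu)$ times the fall in training error. The same ratio is familiar from the normalized least-mean-squares filter (Sayed, 2003). The work lies in proving this orthogonality for a rule that searches the same data at every step.

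## 4 The *p*-values of the selected coefficients

Given the selected sequence, the updates are linear in $Y$, so $\hat\phi^{(k)}=\tilde A_kY$ for a computable matrix $\tilde A_k$. Let $a'$ be a row of $\tilde A_k$ and $Y_h$ the $h$th column of $Y$. The boosted *t*-statistic for the corresponding coefficient is
$$\frac{a'Y_h}{\hat\sigma_h\|a\|},\qquad \hat\sigma_h^2=\frac{\|P_kY_h\|^2}{m_k},\tag{4}$$
where $m_k$ is the residual degrees of freedom. We set it to zero if the denominator vanishes.

Consider all coefficients of the non-drivers selected by step $k$. Their population values are zero. Let $\mathrm{FPR}_k(z)$ be the share of them whose statistic exceeds $z$ in absolute value, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Under the conditions of Theorem 1, uniformly over $z\ge0$ and over all $k$ with $k\ge T^{1-b}$ and $\nu\tau\le b\log T$,*
$$\mathrm{FPR}_k(z)=o_p(1)+\begin{cases}2\Phi\big(-ze^{-\nu(2-\nu)\tau/2}\big)&\text{if }m_k=T,\\[2pt] 2\Phi\big(-ze^{-\nu(1-\nu)\tau/2}\big)&\text{if }m_k=T-\operatorname{tr}B_k,\\[2pt] 2\Phi(-z)&\text{if }m_k=\|I-B_k\|_F^2 .\end{cases}$$

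**Remark 4.** Take $\nu=0.1$, $\tau=10$ and a nominal level of $5\%$. The three limits are about $45\%$, $21\%$ and $5\%$. The third divisor is the classical one for a fixed linear smoother (Buja et al., 1989). Theorem 2 shows that it remains correct here after greedy selection. Because the result is uniform in $k$, the step may be chosen from the data within the stated range.

## 5 Additional discussions

*Not every exact fit forecasts well.* In Remark 1, take $p=1$, one white noise driver and $\Omega=I$. The minimum $\ell_2$-norm solution gives the driver the coefficient row $X_1'(XX')^{-1}Y$. Here $\lambda_{\min}(XX')$ has order $d$, by the argument for Lemma 1(e), so this row has norm $O_p(T/\sqrt d)$. The true row has norm of order $\sqrt d$, and the driver's lag is uncorrelated with the other regressors. That solution therefore misses essentially the whole signal, which boosting recovers.

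*What Theorem 2 calibrates.* The hypotheses in Huang (2022) concern targets that change with the boosting step. Theorem 2 concerns zeros of the population matrix $\phi$. It is a statement about the share of rejections. It does not establish the level of an individual test or control of the false discovery rate.

*Scope.* The exponent $b$ that the proof delivers is small, and we have not optimized it. The theory needs $d$ polynomially larger than $T$, so it does not cover the sample sizes in Huang's simulations or application. Assumption 2 also excludes systems in which most series depend on their own lags.

## 6 Conclusions

Under Assumptions 1–3, the learning rate alone determines the limiting relative cost of running LS-Boost to an exact fit. Over a long stretch of the overfitting phase, one choice of residual degrees of freedom gives the boosted *p*-values their nominal false positive rate for population zeros. It remains open what replaces these formulas when $d$ is proportional to $T$, or when every series is appreciably predictable.

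---

# Supplementary Material

## S.1 Proofs

Constants $c,C$ depend only on $\kappa$ and $p$, and in particular not on $b$. Put
$$\Lambda=T^b,\qquad\eta=T^{-1/(40\kappa)},\qquad e_k=\Big(1-\frac{\nu(2-\nu)p}{T}\Big)^k,\qquad n=\Big\lceil\frac{8T\log\Lambda}{\nu(2-\nu)p}\Big\rceil .$$
We write $A\lesssim B$ if $A\le\Lambda^CB$ for large $T$. Thus $1/\nu$, $\log T$, $n/T$ and $1/e_n$ are all $\lesssim1$, and $e_n\le\Lambda^{-8}$. Only finitely many exponents $C$ occur. We choose $b$ so small that $\Lambda^C\sqrt\eta\le\Lambda^{-9}$ for all of them.

We use three standard facts about a standard Gaussian vector $g$.

- *Concentration.* A $1$-Lipschitz function of $g$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.
- *Poincaré inequality.* $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.
- *Hanson–Wright inequality.* $|g'Ag-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.

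### S.1.1 Sample moments

**Lemma 1.** *With probability at least $1-C/T$, the following hold.*

*(a) $\|UU'/\operatorname{tr}\Omega-I\|\le C\eta$.*

*(b) Each entry of $X'X/T-\Gamma$ is $O(\sqrt{\log T/T})$. For each $j$, the eigenvalues of $X_j'X_j/T$ lie in $[c,C]$, and the $T\times p$ matrix of lags of $\mu_{jt}$ has squared Frobenius norm within a factor $2$ of $pT\operatorname{Var}(\mu_{jt})$.*

*(c) $\|A\|_\Gamma^2\le2\|XA\|_F^2/T$ for every $A$ with at most $n_0=\lfloor cT/\log T\rfloor$ nonzero blocks.*

*(d) For every set $K$ of series, the matrix $(u_{jt})_{1-p\le t\le T,\,j\in K}$ has squared operator norm at most $C(T+|K|\log T)$.*

*(e) $\max_j\|H_jR\|_F^2\ge(1-C\eta)(p/T)\|R\|_F^2$ for every matrix $R$.*

*Proof.* For a unit vector $a$, $U'a\sim N(0,\Omega)$. The Hanson–Wright inequality and a $1/4$-net of the sphere give (a), with error $C\sqrt{T/d}$. The same argument with a union bound over $K$ gives (d).

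Parts (b) and (c) follow Basu and Michailidis (2015). By Assumption 1, the covariance matrix of $(\zeta_1,\dots,\zeta_T)$ has norm at most $\kappa\operatorname{Var}\zeta_t$. So for $x\le T$, the sample second moment of $\zeta_t$ has relative error at most $C\sqrt{x/T}$ with probability at least $1-2e^{-x}$. Taking $x=C\log T$ and polarizing gives the moment bounds in (b).

The covariance matrix of $p$ lags of one series has bounded norm. Its determinant is at least $\kappa^{-p}$, since each one-step conditional variance is at least $1/\kappa$. This gives the eigenvalue bounds. For (c), take $x$ to be a small multiple of $T$ and use a net on each of the at most $d^{n_0}$ supports.

For (e), let $I_0$ be the set in Assumption 3. By (b), $\|X_j\|^2\le(1+C\eta)T\sigma_j^2$ for $j\in I_0$. Hence
$$\max_j\|H_jR\|_F^2\ge\frac{\sum_{j\in I_0}\|X_j'R\|_F^2}{(1+C\eta)T\sum_{j\in I_0}\sigma_j^2}.$$
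The vector $(\mu_{jt})_{j\in I_0}$ lies in a fixed subspace of dimension at most $ps$. For each lag, multiply the $T\times|I_0|$ matrix of these series on the right by the projection off that subspace. This can only decrease the numerator. The resulting matrix $Z$ has i.i.d. Gaussian rows, whose covariance has norm at most $\kappa$ and trace at least $\sum_{I_0}\sigma_j^2-\kappa ps$. As in (a), $ZZ'\succeq(1-C\eta)\sum_{I_0}\sigma_j^2\,I$. Summing over the $p$ lags proves (e). ∎

### S.1.2 Products along a fixed sequence

**Lemma 2.** *Let $W_1,\dots,W_k$ be $T\times p$ matrices with $\|W_i\|^2\le3/2$. Put $\Pi_0=I$ and $\Pi_i=(I-\nu W_iW_i')\Pi_{i-1}$. Let $\Psi$ be the $kp\times T$ matrix that stacks the blocks $W_i'\Pi_{i-1}$. Then $\|\Pi_i\|\le1$ and $\|\Psi\|^2\le2/\nu$. Both $\Pi_k$ and $\Psi$ are Lipschitz functions of $W=[W_1,\dots,W_k]$ in Frobenius norm, with an absolute constant.*

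*Proof.* For every $x$,
$$\|\Pi_{i-1}x\|^2-\|\Pi_ix\|^2\ge(\nu/2)\|W_i'\Pi_{i-1}x\|^2 .$$
Summing gives the norm bounds.

The domain is convex, so it suffices to bound derivatives, which we denote by dots. Let $\Pi_{h,i}$ be the product of factors $i+1,\dots,h$. Then
$$\dot\Pi_k=-\nu\sum_i\Pi_{k,i}(\dot W_iW_i'+W_i\dot W_i')\Pi_{i-1}.$$
The first half of the sum is $[\Pi_{k,i}\dot W_i]_i\,\Psi$, of Frobenius norm at most $\sqrt{2/\nu}\,\|\dot W\|_F$. The transpose of the second half has the same form for the reversed sequence. This bounds $\dot\Pi_k$.

Block $h$ of $\dot\Psi$ is $\dot W_h'\Pi_{h-1}+W_h'\dot\Pi_{h-1}$. Therefore
$$\dot\Psi=(I-\nu A_2)A_0-\nu A_1\Psi .$$
Here $A_0$ stacks the blocks $\dot W_i'\Pi_{i-1}$. For $h>i$, the $(h,i)$ blocks of $A_1$ and $A_2$ are $W_h'\Pi_{h-1,i}\dot W_i$ and $W_h'\Pi_{h-1,i}W_i$, and their other blocks vanish.

The bound on $\Psi$, applied to the sequence that starts at $i+1$, gives $\|A_1\|_F^2\le(2/\nu)\|\dot W\|_F^2$. Let $L$ be the strictly lower block-triangular part of $W'W$. Expanding $\Pi_{h-1,i}$ gives the Gauss–Seidel identity $(I+\nu L)A_2=L$, so $I-\nu A_2=(I+\nu L)^{-1}$. The symmetric part of $I+\nu L$ is at least $I/4$, so this inverse has norm at most $4$. Thus $\|\dot\Psi\|_F\le6\|\dot W\|_F$. ∎

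### S.1.3 An inequality for all sequences

A *path* is any sequence $(j_1,\dots,j_k)$ of series with $k\le n$. For a path, let $K$ consist of the drivers and the series that occur more than once. Define
$$\Delta=\frac1T\Big(s+\#\{i:j_i\in K\}+\sum_{i\le k}\operatorname{Var}(\mu_{j_it})+\sum_{j\ne j'}\Omega_{jj'}^2\Big),$$
where the last sum runs over pairs of distinct series in the path. Appending one step changes $\Delta$ by at most $C/T$, because the rows of $\Omega$ have bounded norm.

Let $Q_j=X_j(X_j'X_j)^{-1/2}$. From now on, $\Pi_i$ and $\Psi$ are the matrices of Lemma 2 built from $Q_{j_1},\dots,Q_{j_k}$. Let $\omega_i^2$ be the sum of the squared differences between $\sqrt{e_{i-1}}$ and the $p$ singular values of $Q_{j_i}'\Pi_{i-1}$.

**Lemma 3.** *With probability at least $1-C/T$, every path satisfies*
$$\Delta\lesssim\Big(\frac{\|\Pi_k\|_F^2}{T}-e_k\Big)_++\Delta^2+\eta,\tag{S.1}$$
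$$\Big|\frac{\|\Pi_k\|_F^2}{T}-e_k\Big|+\Big|\frac{\operatorname{tr}\Pi_k}{T}-\Big(1-\frac{\nu p}{T}\Big)^k\Big|+\frac1T\sum_{i\le k}\omega_i^2\lesssim\Delta+\eta.\tag{S.2}$$

Inequality (S.1) is in the spirit of the comparison between sampling with and without replacement proposed by Recht and Ré (2012). It is informative only when $\Delta$ is small, which will be enough.

*Proof.* In Steps 1–4 the path is fixed.

**Step 1: conditioning.** Condition on $(u_{jt})_{j\in K,\,t\in\mathbb Z}$, and let $\mathbb E$ denote the conditional expectation. The drivers form a stable VAR on their own, so every $\mu_{jt}$ is now fixed. We can write
$$u_{j_it}=\mathbb Eu_{j_it}+v_i'z_t,$$
with $z_t$ i.i.d. standard Gaussian vectors and $v_i$ deterministic. Here $v_i=0$ if $j_i\in K$. The Gram matrix of the other $v_i$ is a principal submatrix of a Schur complement of $\Omega$, so its eigenvalues lie in $[1/\kappa,\kappa]$.

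Let $\mathcal L$ be the space of random vectors in $\mathbb R^T$ of the form
$$x=f+T^{-1/2}\Big(\sum_{l=1}^pg_l'z_{t-l}\Big)_{t\le T},$$
with $f,g_1,\dots,g_p$ fixed. Give it the inner product $\langle x,\tilde x\rangle=\mathbb Ex'\tilde x$, so that $|x|^2=\|f\|^2+\sum_l\|g_l\|^2$.

Put $M_i=\mathbb EX_{j_i}'X_{j_i}/T$ and $W_i=X_{j_i}(TM_i)^{-1/2}$. The columns of $W_i$ are orthonormal in $\mathcal L$. If $j_i\notin K$, then $M_i\succeq I/\kappa$. Hence $[W_1,\dots,W_k]$ is $C/\sqrt T$-Lipschitz in $z$.

Let $\bar W_i$ be the Frobenius projection of $W_i$ onto $\{\|W\|^2\le3/2\}$. By concentration, it equals $W_i$ with probability at least $1-e^{-cT}$. In the one-step expansions below we replace $\bar W_i$ by $W_i$, at an exponentially small cost that the stated errors absorb.

Build $\bar\Pi_i$ from the $\bar W_i$, and put $G_i=\bar\Pi_i\bar\Pi_i'\preceq I$. Lemma 2 and the Poincaré inequality give
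$$\operatorname{Var}(x'G_i\tilde x)\le C|x|^2|\tilde x|^2/T\qquad(x,\tilde x\in\mathcal L).\tag{S.3}$$
This includes the case $G_0=I$.

Let $v_i^\perp$ be the component of $v_i$ orthogonal to $v_1,\dots,v_{i-1}$. Let $\mathcal P_i$ be the projection in $\mathcal L$ onto the span of the $p$ lags of the series $v_i^{\perp\prime}z_t$. These projections are mutually orthogonal, and $\mathcal P_iW_h=0$ for $h<i$. Split
$$W_i=J_i+Z_i,\qquad Z_i=\mathcal P_iW_i,\qquad\rho_i=\mathbb E\|J_i\|_F^2 .$$
The block $Z_i$ is centered and independent of $(J_i,G_{i-1})$.

Let $N$ be the $T\times p$ lag matrix of a standard white noise. Since $\mathbb EZ_i'Z_i=I-\mathbb EJ_i'J_i$, we have $\mathbb EZ_iZ_i'=T^{-1}\mathbb EN(I-\mathbb EJ_i'J_i)N'$. As $\mathbb ENN'=pI$, this gives
$$\mathbb EZ_iZ_i'=\frac pTI-A_i,\qquad A_i\succeq0,\quad\operatorname{tr}A_i=\rho_i,\quad\|A_i\|\le\frac{p\rho_i}{T}.\tag{S.4}$$
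Finally, set $\delta=T^{-1}\sum_i\rho_i+\eta$.

**Step 2: the residual in one direction.** For $x\in\mathcal L$, let $\gamma_i(x)=\mathbb Ex'G_ix$, and let $\bar\gamma_i=\sup_{|x|=1}\gamma_i(x)$. Given $i$ and $x$, define backwards
$$x^{(i)}=x,\qquad c_h=\mathbb EW_h'x^{(h)},\qquad x^{(h-1)}=x^{(h)}-\nu W_hc_h .$$
Then $|x^{(h)}|^2-|x^{(h-1)}|^2=\nu(2-\nu)\|c_h\|^2$. We claim that
$$\gamma_i(x)\le(e_i+C\delta)|x|^2-\Lambda^{-C}\sum_{h\le i}\|c_h\|^2.\tag{S.5}$$

Let $|x|\le1$. Write $G=G_{i-1}$, $x^-=x^{(i-1)}$ and $\xi=W_i'x-c_i$. Then $\mathbb E\xi=0$, and $\bar\Pi_i'x=\bar\Pi_{i-1}'(x^--\nu W_i\xi)$. So
$$\gamma_i(x)=\gamma_{i-1}(x^-)-2\nu\,\mathbb E\,\xi'W_i'Gx^-+\nu^2\,\mathbb E\,\xi'W_i'GW_i\xi .$$
Put $r_i=\rho_i+\|c_i\|+|\mathcal P_ix^-|+T^{-1/2}$.

The middle expectation is $\sum_w\operatorname{Cov}(w'x,w'Gx^-)$, summed over the columns $w$ of $W_i$. By (S.3), replacing both $x$ and $x^-$ by $x^\circ=x^--\mathcal P_ix^-$ changes it by $O(r_i/T)$. Now $Z_i$ is centered and independent of $(J_i,G,x^\circ)$, so the terms that mix $J_i$ and $Z_i$ vanish. The $J_i$ terms are $O(\rho_i/T)$ by (S.3). The $Z_i$ terms sum to $\mathbb E\,x^{\circ\prime}(\mathbb EZ_iZ_i')Gx^\circ$. By (S.4),
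$$\mathbb E\,\xi'W_i'Gx^-=\frac pT\gamma_{i-1}(x^-)+O(r_i/T).$$

The same calculation with $G=I$ gives $\mathbb E\|\xi\|^2=(p/T)|x^-|^2+O(r_i/T)$. Also $\mathbb E\|\xi\|^4\le C/T^2$, because $\xi$ is a Gaussian polynomial of degree two. The matrix $W_i'GW_i$ has mean at most $\bar\gamma_{i-1}I$, and its entries have variance $O(1/T)$. Hence the last expectation is at most $\bar\gamma_{i-1}\mathbb E\|\xi\|^2+CT^{-3/2}$. With $\theta=1-2\nu p/T$, we obtain
$$\gamma_i(x)\le\theta\gamma_{i-1}(x^-)+\frac{\nu^2p}{T}\bar\gamma_{i-1}|x^-|^2+\frac{Cr_i}{T}.$$

Let $\epsilon=\max_{0\le h\le k}(\bar\gamma_h-e_h)\ge0$. Since $e_i=(\theta+\nu^2p/T)e_{i-1}$,
$$\gamma_i(x)-e_i|x|^2\le\theta\big(\gamma_{i-1}(x^-)-e_{i-1}|x^-|^2\big)-e_i\nu(2-\nu)\|c_i\|^2+\frac{\nu^2p}{T}\epsilon+\frac{Cr_i}{T}.$$
Iterate down to index $0$, where $\gamma_0(x^{(0)})=|x^{(0)}|^2$.

To sum the errors, note that $\sum_h\|c_h\|^2\le1/\nu$. Also $\mathcal P_hx^{(h-1)}=\mathcal P_hx^{(0)}$, so $\sum_h|\mathcal P_hx^{(h-1)}|^2\le1$. The Cauchy–Schwarz inequality then gives $\sum_hr_h/T\le C\delta$. Using $e_h\ge\theta^h$ and $\sum_{h\ge0}\theta^h\nu^2p/T=\nu/2$, we get
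$$\gamma_i(x)-e_i|x|^2\le-\nu\theta^n\sum_h\|c_h\|^2+\frac\epsilon2+C\delta .$$
Taking the supremum over $i$ and $x$ shows that $\epsilon\le C\delta$. Since $\nu\theta^n\ge\Lambda^{-C}$, (S.5) follows by homogeneity.

**Step 3: the expected squared norm.** Let $\Sigma$ be the $kp\times kp$ matrix with blocks $\mathbb EW_h'W_i$. Write $\Sigma=I+L+L'$ with $L$ strictly lower block-triangular, and put
$$V=(I+\nu L)^{-1},\qquad\Xi=LV,\qquad\text{so that }V=I-\nu\Xi .$$
Start the backward recursion at index $i-1$ from a column of $J_i$. This column has the same inner products with $W_1,\dots,W_{i-1}$ as the corresponding column of $W_i$. Hence $(c_1',\dots,c_{i-1}',0,\dots,0)(I+\nu L)$ is the corresponding row of $L$, and the $c_h$ form a row of $\Xi$. With $\Xi_i$ the $i$th block row, (S.5) gives
$$\mathbb E\operatorname{tr}J_i'G_{i-1}J_i\le(e_{i-1}+C\delta)\rho_i-\Lambda^{-C}\|\Xi_i\|_F^2.\tag{S.6}$$

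Let $\bar e_i=\mathbb E\operatorname{tr}G_i/T$. Since $W_i'W_i-I$ is $O(T^{-1/2})$ in mean square,
$$\bar e_i=\bar e_{i-1}-\frac{\nu(2-\nu)}{T}\,\mathbb E\operatorname{tr}W_i'G_{i-1}W_i+O(T^{-3/2}).\tag{S.7}$$
By independence and (S.4),
$$\mathbb E\operatorname{tr}W_i'G_{i-1}W_i=p\bar e_{i-1}+\mathbb E\operatorname{tr}J_i'G_{i-1}J_i-\operatorname{tr}(A_i\,\mathbb EG_{i-1}).\tag{S.8}$$
The last two terms are $O(\rho_i)$, so
$$|\bar e_i-e_i|\le C\delta\qquad(i\le k).\tag{S.9}$$

Fixed vectors belong to $\mathcal L$, so (S.5) shows that $(e_{i-1}+C\delta)I-\mathbb EG_{i-1}$ is positive semidefinite. By (S.9) its trace is $O(T\delta)$. With (S.4), this gives $\operatorname{tr}(A_i\,\mathbb EG_{i-1})\ge(e_{i-1}-C\delta)\rho_i$. By (S.6), the right side of (S.8) is therefore at most
$$p\bar e_{i-1}+C\delta\rho_i-\Lambda^{-C}\|\Xi_i\|_F^2 .$$
Insert this in (S.7) and solve the recursion, whose weights lie in $[e_n,1]$. The result is
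$$\bar e_k-e_k\ge\Lambda^{-C}\|\Xi\|_F^2/T-C\delta^2-\eta.\tag{S.10}$$

**Step 4: $\Xi$ controls $\Delta$.** Let $f_i=\mathbb EW_i$. Write $\Sigma=\Sigma_f+\Sigma_z$, where $\Sigma_f$ has blocks $f_h'f_i$ and $\Sigma_z$ has blocks $(v_h'v_i)M_h^{-1/2}M_i^{-1/2}$. Both are positive semidefinite, and $\|\Sigma_z\|\le C$. The columns of the $f_i$ are combinations of lags of the drivers and lags of the errors in $K$. Hence $\operatorname{rank}\Sigma_f\le3p|K|$. Define
$$\Delta^*=|K|+\operatorname{tr}\Sigma_f+\sum_{h\ne i}(v_h'v_i)^2 .$$
We first show that
$$\Delta^*\lesssim s+\|\Xi\|_F^2.\tag{S.11}$$

Obtain $\Xi^\circ$ from $\Xi$ by setting to zero the singular values above $1/2$. There are at most $4\|\Xi\|_F^2$ of them. The matrix $\nu L=(I-\nu\Xi)^{-1}-I$ differs from $(I-\nu\Xi^\circ)^{-1}-I$ by a matrix of at most that rank. The latter matrix has Frobenius norm at most $2\nu\|\Xi\|_F$. Thus $\Sigma-I$ is within Frobenius distance $4\|\Xi\|_F$ of a matrix of rank at most $8\|\Xi\|_F^2$.

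Each repetition in the path contributes an eigenvalue $-1$ to $\Sigma-I$. So there are at most $24\|\Xi\|_F^2$ repetitions, and $|K|\le s+24\|\Xi\|_F^2$. The rank bound on $\Sigma_f$ and the norm bound on $\Sigma_z$ then give
$$\|\Sigma_z-I\|_F^2\le C(s+\|\Xi\|_F^2).\tag{S.12}$$

Next, $\nu\Sigma=V^{-1}+(V')^{-1}-(2-\nu)I$, so
$$\nu V\Sigma V'=V+V'-(2-\nu)VV'\preceq\frac{I}{2-\nu}.$$
It follows that $\operatorname{tr}V\Sigma_fV'\le3p|K|/\nu$. Since $\operatorname{tr}\Xi=0$, taking traces in the identity gives
$$\operatorname{tr}V\Sigma V'=kp-\nu(2-\nu)\|\Xi\|_F^2 .$$
Expanding $V=I-\nu\Xi$ also gives
$$\operatorname{tr}V\Sigma_zV'\le\operatorname{tr}\Sigma_z+2\|\Xi\|_F\|\Sigma_z-I\|_F+C\|\Xi\|_F^2 .$$
Together with (S.12), these three relations show that $\operatorname{tr}\Sigma_f=kp-\operatorname{tr}\Sigma_z\lesssim s+\|\Xi\|_F^2$.

At most $2\operatorname{tr}\Sigma_f$ indices have $\|f_i\|_F^2>1/2$. Each contributes at most $C$ to $\sum_{h\ne i}(v_h'v_i)^2$. For the other indices, $\|v_i\|^2M_i^{-1}=I-f_i'f_i\succeq I/2$. So pairs of such indices contribute at most $C\|\Sigma_z-I\|_F^2$. This proves (S.11).

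We now compare $\Delta^*$ with $\delta$ and $\Delta$. The eigenvalue bounds on the Gram matrix of the nonzero $v_i$ give $\rho_i\le\|f_i\|_F^2+C\sum_{h<i}(v_h'v_i)^2$. Hence $\delta\le C\Delta^*/T+\eta$.

Suppose the event of Lemma 1 occurs. If $j_i\in K$, then $\|f_i\|_F^2=p$. Otherwise $\|f_i\|_F^2$ is within constant factors of $\min(1,\|\mathbb EX_{j_i}\|_F^2/T)$. The matrix $\mathbb EX_j$ is the sum of the lag matrices of $\mu_{jt}$ and of $\Omega_{jK}\Omega_{KK}^{-1}u_{Kt}$.

Lemma 1(b) determines the size of the first of these. For the second, we have $\sum_j\|\Omega_{jK}\Omega_{KK}^{-1}\|^2\le C|K|$. By Lemma 1(d), its squared norms summed over $j$ are therefore $\lesssim T|K|$. Lastly, $\Omega$ differs from the conditional error covariance by a matrix of squared Frobenius norm at most $C|K|$. These comparisons give
$$T\Delta\lesssim\Delta^*\lesssim T\Delta,\qquad\delta\lesssim\Delta+\eta.\tag{S.13}$$
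Since $s/T\le\eta$, (S.10), (S.11) and (S.13) prove (S.1) with $\bar e_k$ in place of $\|\Pi_k\|_F^2/T$.

**Step 5: concentration.** We need two more expectations. By (S.4),
$$\mathbb E\operatorname{tr}\bar\Pi_i=(1-\nu p/T)\,\mathbb E\operatorname{tr}\bar\Pi_{i-1}+O(\rho_i+T^{-1}).$$
So $\mathbb E\operatorname{tr}\bar\Pi_k/T$ is within $C\delta$ of $(1-\nu p/T)^k$.

By (S.5), (S.8) and (S.9), the matrix $\mathbb EW_i'G_{i-1}W_i$ is at most $(e_{i-1}+C\delta)I$ and has trace at least $pe_{i-1}-C(\delta+\rho_i)$. Let $\bar\omega_i$ be the analogue of $\omega_i$ for $\bar W_i'\bar\Pi_{i-1}$. Using (S.3) and $(\sqrt x-\sqrt y)^2\le|x-y|$, we get $\mathbb E\bar\omega_i^2\le C(\delta+\rho_i)$.

The nearest matrix to $W_i$ with orthonormal columns is its polar factor $\tilde Q_i$. It equals $Q_{j_i}$ times an orthogonal matrix, which affects neither $\Pi_i$ nor $\omega_i$. By (S.3), $\mathbb E\|W_i-\tilde Q_i\|_F^2\le C/T$.

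Consider the four variables
$$\frac{\|\bar\Pi_k\|_F}{\sqrt T},\qquad\frac{\operatorname{tr}\bar\Pi_k}{T},\qquad\Big(\frac1T\sum_i\bar\omega_i^2\Big)^{1/2},\qquad\Big(\frac1T\sum_i\|W_i-\tilde Q_i\|_F^2\Big)^{1/2}.$$
Each is $C/T$-Lipschitz in $z$. This follows from Lemma 2, because the last two are scaled distances to fixed sets. Each is therefore within $\eta$ of its conditional mean, except with probability $2e^{-cT^2\eta^2}$.

The logarithm of the number of paths is $\lesssim T$, while $T^2\eta^2\ge T^{1.95}$. So these bounds hold for all paths at once. By the fourth bound and Lemma 2, replacing $\bar W_i$ by $\tilde Q_i$ changes the first three variables by $O(\eta)$. Together with (S.9) and (S.13), this proves (S.1) and (S.2). ∎

### S.1.4 The first steps

For the rest of the supplement, divide $Y$, $U$, $R_k$, $\phi$ and $\hat\phi^{(k)}$ by $\sqrt{\operatorname{tr}\Omega}$, leaving $X$ and $u_{jt}$ unchanged. The selected sequence does not change. Now $\|UU'-I\|\le C\eta$, the training error is $\sigma^2\|R_k\|_F^2/T$, and $\mathcal R_k=\sigma^2\|\hat\phi^{(k)}-\phi\|_\Gamma^2$. Put
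$$D_k=R_k-U=X(\phi-\hat\phi^{(k)}).$$

**Lemma 4.** *On the event of Lemma 1, there is $k_0\le T^{3/4}$ with $\|D_{k_0}\|_F\le C\eta\sqrt T$ and $\|\hat\phi^{(k_0)}-\phi\|_\Gamma\le C\eta$.*

*Proof.* We adapt the argument of DeVore and Temlyakov (1996). Let
$$\lambda_k=\max_j\|H_jR_{k-1}\|_F,\qquad\ell_k=C\sqrt T+\nu\sum_{i\le k}\lambda_i .$$
By Assumption 2, the constant can be chosen so that $\sum_j\|X_j(\phi-\hat\phi^{(k)})_{(j)}\|_F\le\ell_k$. Since $\|H_jU\|_F\le2\sqrt p$, it follows that
$$\|D_{k-1}\|_F^2\le(\lambda_k+2\sqrt p)\,\ell_{k-1}.$$
If $\lambda_k\ge6\sqrt p$, expanding the square gives
$$\|D_k\|_F^2\le\|D_{k-1}\|_F^2-\frac{\nu\lambda_k^2}{3}\le\|D_{k-1}\|_F^2\Big(1-\frac{\nu\lambda_k}{4\ell_{k-1}}\Big).$$
So $\|D_k\|_F^2\,\ell_k^{1/4}$ does not increase at such a step.

Let $k_0$ be the first $k\ge0$ with $\lambda_{k+1}<6\sqrt p$ or $\ell_k\ge T^{0.7}$. Then $\ell_{k_0}\le2T^{0.7}$ and $k_0\le T^{0.7}/\nu\le T^{3/4}$. In the first case $\|D_{k_0}\|_F^2\le CT^{0.7}$. In the second, $\|D_{k_0}\|_F^2\le\ell_0^2(\ell_0/T^{0.7})^{1/4}\le CT^{0.95}$. Both are at most $C\eta^2T$.

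By Lemma 1(b), $\|\hat\phi^{(k_0)}-\phi\|_\Gamma^2$ differs from $\|D_{k_0}\|_F^2/T$ by at most $C\sqrt{\log T/T}\,\ell_{k_0}^2/T\le C\eta^2$. ∎

### S.1.5 Proof of Theorem 1

Work on the events of Lemmas 1 and 3. Lemma 1(e) gives, at every step,
$$\|R_k\|_F^2\le\Big(1-(1-C\eta)\frac{\nu(2-\nu)p}{T}\Big)\|R_{k-1}\|_F^2.\tag{S.14}$$

*The greedy path has small $\Delta$.* For $k\le n$, let $\Delta_k$, $\Pi_k$, $\Psi$ and $K$ refer to the path selected in steps $k_0+1,\dots,k_0+k$. Since $R_{k_0+k}=\Pi_k(U+D_{k_0})$,
$$\big|\,\|R_{k_0+k}\|_F-\|\Pi_k\|_F\big|\le C\eta\sqrt T.\tag{S.15}$$
By (S.14) and (S.15), $(\|\Pi_k\|_F^2/T-e_k)_+\lesssim\eta$. Hence (S.1) yields
$$\Delta_k\le\Lambda^{C_1}(\Delta_k^2+\eta)$$
for some constant $C_1$.

Initially $\Delta_0=s/T\le\eta$. Suppose that $\Delta_{k-1}\le2\Lambda^{C_1}\eta$. One more step adds at most $C/T$, so $\Delta_k^2\le\eta$ by the choice of $b$. The last display then gives $\Delta_k\le2\Lambda^{C_1}\eta$. By induction,
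$$\Delta_k\lesssim\eta\qquad(k\le n).\tag{S.16}$$

This proves the claim about distinct series. Together with (S.2) and (S.15), it also proves (1) and (3) up to step $k_0+n$, with errors $\lesssim\eta$. Here we use that $k_0/T\le\eta$, that $P_{k_0+k}=\Pi_kP_{k_0}$, and that $I-P_{k_0}$ has rank at most $pk_0$ and norm at most $2$.

*The risk up to step $k_0+n$.* Consider any stretch of at most $n_0$ updates started from a residual matrix $R$. Its coefficient increment $A$ satisfies $\|XA\|_F\le2\|R\|_F$. By Lemma 1(c),
$$\|A\|_\Gamma\le3\|R\|_F/\sqrt T.\tag{S.17}$$

Given the path, $\hat\phi^{(k_0+k)}-\hat\phi^{(k_0)}$ is linear in $R_{k_0}=U+D_{k_0}$. Splitting the path into $\lesssim1$ stretches shows that the part due to $D_{k_0}$ has $\Gamma$-norm $\lesssim\eta$. Let $A$ be the part due to $U$.

Take an independent copy $x_t^*$ of the regressor vector, with errors $u_t^*$, and let $\mathbb E^*$ average over it. Then
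$$\|A\|_\Gamma^2=\frac{\nu^2}{T}\,\mathbb E^*\|U'\Psi'q\|^2 ,$$
where $q$ stacks the vectors $(X_j'X_j/T)^{-1/2}x^*_{(j)t}$ along the path. Let $q^\circ$ instead stack $(u^*_{j,t-1},\dots,u^*_{j,t-p})'/\sigma_j$ when $j\notin K$, and zero when $j\in K$. Lemma 1(b) and the definition of $\Delta$ give
$$\mathbb E^*\|q-q^\circ\|^2\le C(T\Delta_k+k\eta^2),\qquad\|\operatorname{Var}^*(q^\circ)-I\|_F^2\le CT\Delta_k .$$

Now use (S.16), $\|\Psi\|^2\le2/\nu$ and $\|UU'-I\|\le C\eta$. They imply
$$\Big|\,\|A\|_\Gamma^2-\frac{\nu^2}{T}\|\Psi\|_F^2\Big|\lesssim\sqrt\eta .$$
The updates satisfy the exact identity $\nu(2-\nu)\|\Psi\|_F^2=T-\|\Pi_k\|_F^2$. With (S.2) and Lemma 4, we conclude that
$$\Big|\,\|\hat\phi^{(k_0+k)}-\phi\|_\Gamma^2-\frac{\nu}{2-\nu}(1-e_k)\Big|\lesssim\sqrt\eta .$$
This proves (2) up to step $k_0+n$.

*Later steps.* At step $k_0+n$, both $\|R_k\|_F$ and $\|P_k\|_F$ are at most $C\Lambda^{-4}\sqrt T$, and neither increases afterwards. From then on $e^{-\nu\tau}\le\Lambda^{-4}$. So (1) and (3) continue to hold.

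By (S.14), the residual norm shrinks by a factor of at most $1-c\nu/\log T$ over each stretch of $n_0$ steps. Summing (S.17) shows that the estimates converge, and that they move by at most $C\Lambda^{-4}(\log T)/\nu\le\Lambda^{-2}$ in $\Gamma$-norm. This extends (2) to all $k\le\infty$. The limit fits $Y$ exactly by (S.14). ∎

### S.1.6 Proof of Theorem 2

Let $g_h=(u_{ht})_{t\le T}/\sigma_h$, a standard Gaussian vector in $\mathbb R^T$. We start with two uniform laws of large numbers.

First, for each bounded Lipschitz function $\psi$,
$$\sup_{\|a\|=1}\Big|\frac1d\sum_h\psi(a'g_h)-\int\psi\,d\Phi\Big|=o_p(1).\tag{S.18}$$
For fixed $a$, a deviation larger than $\epsilon$ has probability at most $2e^{-c_\psi d\epsilon^2}$. An $\epsilon$-net of the sphere has at most $(3/\epsilon)^T$ points, and $d/T\to\infty$. Lemma 1(a) extends the bound from the net to the sphere.

Second, with probability tending to one,
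$$\sup_{\|G\|\le1}\frac1d\sum_h|g_h'Gg_h-\operatorname{tr}G|\le C\eta T.\tag{S.19}$$
To see this, fix $G$ and the signs of the $d$ terms. The signed sum is a centered Gaussian quadratic form with Frobenius norm at most $C\sqrt{Td}$ and operator norm at most $C$. Apply the Hanson–Wright inequality with $x=C(T^2+d)$. Then take a union bound over the $2^d$ sign patterns and a $1/2$-net of the operator-norm ball, which has at most $5^{T^2}$ points.

Now take $m_k=\|P_k\|_F^2$, with $k$ in the stated range. Then $k_0\le k\le k_0+n$, and $T\lesssim m_k$. All bounds below are uniform in $k$. Since $P_{k_0}X\phi=D_{k_0}+(I-P_{k_0})U$,
$$\|P_kX\phi\|_F^2\le\|P_{k_0}X\phi\|_F^2\le C\eta^2T.\tag{S.20}$$
Apply (S.19) with $G=P_k'P_k$ and use (S.20). In the original units, this gives
$$\frac1d\sum_h\Big|\frac{\hat\sigma_h}{\sigma_h}-1\Big|=o_p(1).\tag{S.21}$$

Call a selected series $j$ *regular* if it meets three conditions:

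- it is not a driver;
- it has been selected exactly once by step $k$, at a step $i>k_0$;
- all singular values of $Q_j'P_{i-1}$ are at least $\sqrt{e_n}/2$.

The blocks $Q_{j_i}'P_{i-1}$ for $k_0<i\le k$ stack to $\Psi P_{k_0}$, and $\|\Psi(I-P_{k_0})\|_F^2\lesssim k_0$. By (S.2) and (S.16), the number of selected series that are not regular is therefore $\lesssim\eta T$. This is $o(k)$, while $k(1-o(1))$ distinct series have been selected.

For a regular series, each of its $p$ rows $a'$ of $\tilde A_k$ is a multiple of $w'Q_j'P_{i-1}$ for some unit vector $w$. With $\sigma_h$ in place of $\hat\sigma_h$, the statistic (4) equals
$$\frac{a'g_h}{\|a\|}+\frac{\sqrt{\operatorname{tr}\Omega}}{\sigma_h}\cdot\frac{(a'X\phi)_h}{\|a\|}.$$
Average the square of the second term over all equations and all rows of regular series. By (S.20), this average is at most
$$\frac{C\|\Psi P_{k_0}X\phi\|_F^2}{k\,e_n}\lesssim\eta^2,$$
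which tends to zero.

By (S.18) and (S.21), the empirical distribution of the statistics (4) over the selected non-drivers therefore converges weakly to $\Phi$ in probability, uniformly in $k$. Since $\Phi$ is continuous, the convergence is uniform in the threshold. This proves the third case.

Any other divisor multiplies every statistic by $(m_k/\|P_k\|_F^2)^{1/2}$. In the stated range, the proof of Theorem 1 gives
$$\|P_k\|_F^2=Te^{-\nu(2-\nu)\tau}(1+o(1)),\qquad\operatorname{tr}P_k=Te^{-\nu\tau}(1+o(1)),$$
because the errors are $\lesssim\eta T$ and the main terms are at least $T\Lambda^{-2}$. Substituting $m_k=T$ and $m_k=\operatorname{tr}P_k$ gives the first two cases. ∎
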